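# Multi-Agent Reinforcement Learning with State Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether coarse correlated equilibria (CCEs) of Markov games can be learned without the curse of multiagents when agent $m$ sees the state $d_m$ steps late. The answer depends on whether the agents see each other's actions. If they do not, as in V-learning, any positive delay brings the curse back. With $M$ agents, eight states and three actions, one agent that is one step late forces $2^{M-4}$ episodes at inverse-polynomial accuracy. If they do, the cost is governed by $D=\sum_m(A_m^{d_m}-1)$, where $A_m$ is the number of actions of agent $m$. We give an algorithm that uses $N^{O(1+D)}$ episodes, where $N$ bounds the size parameters and the inverse accuracy. We also prove that $N^{\Omega(D)}$ episodes are necessary for every choice of late agents.

**Keywords:** State Delays, Markov Games, Multi-Agent Reinforcement Learning

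## 1. Introduction

Robot teams, vehicle platoons and power networks are typical targets of multi-agent reinforcement learning (MARL). Their joint action spaces are exponential in the number of agents. An algorithm whose sample complexity scales with this space suffers from the *curse of multiagents*. V-learning removed the curse for coarse correlated equilibria of general-sum Markov games (Jin et al., 2021; Song et al., 2022; Mao and Başar, 2023).

In such systems information arrives late, and by different amounts for different agents. Zhang et al. (2023) showed that V-learning can be adapted to heterogeneous *reward* delays while remaining free of the curse. They set aside state and action delays, which are different in kind. A late reward postpones an update of the learner. A late state changes the available policies, and hence the equilibria.

For a single agent, state delays are statistically cheap: the regret is polynomial in the size of the problem, whatever the delay (M. Chen et al., 2023). So neither many agents nor late states alone cause an exponential cost. Practical methods handle the combination by appending pending actions to the state (B. Chen et al., 2020), but we know of no earlier result that determines its sample complexity.

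**Our Contributions.** We determine the worst-case sample complexity up to constant factors in the exponent. Let $M,S,A,H,\epsilon$ be the number of agents, the number of states, the largest number of actions, the horizon and the accuracy. Put
$$N=\max\{M,S,A,H,1/\epsilon\},\qquad D=\sum_{m}\big(A_m^{d_m}-1\big).$$

| Other agents' actions | No agent is late | Some agent is late |
|---|---|---|
| Hidden | $\mathrm{poly}(N)$, by V-learning | $A^{\Theta(M)}$, up to $\mathrm{poly}(N)$ factors (Theorem 3, Proposition 1) |
| Observed | $\mathrm{poly}(N)$, by V-learning | $N^{\Theta(1+D)}$ (Theorems 1 and 2) |

With hidden actions, a single two-action agent that is one step late already makes learning exponentially hard. Hence no variant of V-learning can tolerate state delays in the way it tolerates reward delays.

With observed actions, our algorithm learns with that same delay in polynomial time, however many undelayed agents are present. But the exponent must grow with $D$. For one two-action agent with delay $d$ the cost is $N^{\Theta(2^d)}$, which is doubly exponential in the delay.

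The lower bounds are unconditional. They hold for a centralized learner that knows the transitions, has a simulator, and may output any correlated policy. Related work and full proofs are in the appendices.

## 2. Problem Setup & Preliminary

### 2.1 Markov Games with State Delays

An episodic Markov game has horizon $H$, state space $\mathcal S$ and a fixed initial state $s_1$. Its $M$ agents have action sets $\mathcal A_m$ of sizes $2\le A_m\le A$. In state $s$ at step $h$, the joint action $\boldsymbol a$ gives agent $m$ the reward $r_{m,h}(s,\boldsymbol a)\in[0,1]$, and the next state is drawn from $\mathbb P_h(\cdot|s,\boldsymbol a)$. We write $[n]=\{1,\dots,n\}$ and $\tau_h=(s_1,\boldsymbol a_1,\dots,\boldsymbol a_{h-1},s_h)$.

**State delays:** Agent $m$ has a known delay $d_m\in\{0,\dots,H\}$. It is *late* if $d_m\ge1$ and *prompt* otherwise. Let $d=\max_m d_m$.

**Observed and hidden actions:** At step $h$, agent $m$ remembers its own actions. With *observed actions* it also knows $\tau_{h-d_m}$. With *hidden actions* it knows $(s_1,\dots,s_{h-d_m})$ instead. Both are empty if $h\le d_m$. At zero delay, the first model gives the policy class of Zhang et al. (2023), and the second gives the information that V-learning's policies use.

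**Learning protocol:** In each episode the learner runs a joint policy that respects the delays. When the episode ends, it sees the whole trajectory and all rewards.

### 2.2 Learning Objective - Coarse Correlated Equilibrium

A deterministic policy maps an agent's information to an action. A joint policy $\pi$ is a distribution over profiles of deterministic policies, and we call its random draw the *seed*. Let $V_m^\pi$ be the expected total reward of agent $m$. In the profile $\nu\times\pi_{-m}$, agent $m$ instead uses a policy $\nu$ that respects its delay and is independent of the seed.

**Definition 1 (CCE).** A joint policy $\pi$ is an $\epsilon$-CCE if
$$\text{CCE-gap}(\pi):=\max_m\max_\nu\big(V_m^{\nu\times\pi_{-m}}-V_m^\pi\big)\le\epsilon .$$

A family of games *requires $K$ episodes at accuracy $\epsilon$* if no learner with fewer episodes outputs an $\epsilon$-CCE with probability at least $2/3$ in every game of the family.

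## 3. Queue-Belief Learning

This section assumes observed actions and presents our algorithm, Queue-Belief Learning (QBL).

**Queues.** Acting at step $h$ on $\tau_{h-d_m}$ is the same as committing at step $h$, on $\tau_h$, to the action of step $h+d_m$ (Katsikopoulos and Engelbrecht, 2003). Our results therefore cover action delays too.

We prepend steps $1-d,\dots,0$, in which the state stays at $s_1$ and rewards are zero. At steps outside $[H]$, every agent has a single null action. At step $h$, agent $m$ holds a private *queue* $q_m=(a_{m,h},\dots,a_{m,h+d_m-1})$ and appends an action $b_m$. We write $(q_m,b_m)=(a_m,q_m')$, where $a_m$ is executed now and $q'_m$ is the next queue. A queue takes at most $D_m+1$ values, where $D_m=A_m^{d_m}-1$. At step $1-d$ all queues are null.

**Beliefs.** A *belief* $x=(x_m)_m$ lists one distribution over each agent's queue. The entries of $x_m$ must be multiples of $1/(BD_m)$, with $B$ given in (1) below. If $D_m=0$, then $x_m$ is trivial.

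A *prescription* $p$ gives a distribution $p_m(\cdot|q_m)$ of $b_m$ for every $m$ and $q_m$. The updated belief $\Phi(x,p,\boldsymbol a)$ is computed agent by agent:

1. Take the law of $q'_m$ given $a_m$, when $q_m\sim x_m$ and $b_m\sim p_m(\cdot|q_m)$. Use any fixed law if $a_m$ has probability zero.
2. Round all entries but one down to the grid, and put the remainder on the last entry.

Rounding moves each agent's distribution by at most $1/B$ in total variation. For accuracy $\epsilon$ and failure probability $\delta$, set
$$\begin{gathered}
B=\lceil 16MH^2/\epsilon\rceil,\quad \Gamma=(49MH^2/\epsilon)^D,\quad J=4HS\Gamma M(D+1)A,\quad \iota=\log(3SHJ/\delta),\\
T=\lceil1024H^4\iota/\epsilon^2\rceil,\quad \rho=\epsilon/(6SH^2),\quad n_0=\lceil\rho^{-2}\log(6S^2H^2/\delta)\rceil .
\end{gathered}\tag{1}$$
The number of beliefs at a step is at most $\prod_m\binom{BD_m+D_m}{D_m}\le(e(B+1))^D\le\Gamma$.

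### 3.1 The Training Algorithm

QBL keeps a set $\mathcal K$ of pairs $(h,s)$, each with a *roll-in policy* that reaches it. The *optimistic game* $\mathcal G_{\mathcal K}$ agrees with the true game on $\mathcal K$. At any other pair with $h\ge1$, it pays everyone $1$ and moves to a new absorbing state, which also pays $1$.

To sample $\mathcal G_{\mathcal K}$ at $(h,s,\boldsymbol a)$ with $(h,s)\in\mathcal K$, we run the roll-in policy with the step-$h$ action fixed in advance to $\boldsymbol a$, and repeat until $s_h=s$. Fixing an action in advance respects every delay. All other samples need no episodes.

> **Algorithm 1: QBL Training**
> 1. Set $\mathcal K=\{(1,s_1)\}$, with any roll-in policy.
> 2. *Planning.* Run Algorithm 2 on $\mathcal G_{\mathcal K}$ to get $\pi$.
> 3. *Testing.* Run $\pi$ for $n_0$ episodes. If some $(h,s)\notin\mathcal K$ is visited at least $2\rho n_0$ times, add it to $\mathcal K$ with roll-in policy $\pi$ and return to line 2. Otherwise output $\pi$.

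> **Algorithm 2: Planning**
>
> For $h=H,\dots,1-d$, and for every state $s$ and belief $x$, start one copy of Hedge for each pair $(m,q_m)$. Its experts are the choices of $b_m$. For $t=1,\dots,T$:
> 1. Let $p^t$ be the prescription formed by the current Hedge distributions. Store it at $(h,s,x)$.
> 2. For each $(m,q_m,b_m)$, draw $q_i\sim x_i$ and $b_i\sim p_i^t(\cdot|q_i)$ independently for all $i\ne m$. This determines $(\boldsymbol a,q')$. Sample the next state $s'$, and simulate Algorithm 3 from $(h+1,s',\Phi(x,p^t,\boldsymbol a))$ with queues $q'$. Let $\hat Q^t_m(q_m,b_m)$ be agent $m$'s total reward from step $h$ on.
> 3. Give copy $(m,q_m)$ the gain vector $\hat Q_m^t(q_m,\cdot)$.

**Discussions - The role of beliefs.** Putting the queues themselves into a public state changes the game. In matching pennies a late agent loses nothing by its delay, yet it always loses once its queue is public. QBL publishes only the law of each queue. Since executed actions are observed, the queues stay conditionally independent, and their laws can be updated without knowing $\mathbb P$. This is why $D$ is a sum over agents and does not involve $S$.

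### 3.2 Execution of the Output Policy

> **Algorithm 3: QBL Output Policy**
>
> Start from the null queues and the trivial belief $x$. For $h=1-d,\dots,H$:
> 1. Draw a fresh shared index $t$ uniformly from $[T]$, and look up $p^t$ at $(h,s_h,x)$.
> 2. Each agent privately draws $b_m\sim p_m^t(\cdot|q_m)$ and appends it to its queue.
> 3. The joint action $\boldsymbol a_h$ is executed. Set $x\leftarrow\Phi(x,p^t,\boldsymbol a_h)$.

The belief at step $h$ depends only on $\tau_h$ and the shared indices. So each agent can run the policy with its own delay and without communication.

## 4. Performance Guarantee and Proof Sketch

**Theorem 1.** *Suppose actions are observed, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 outputs an $\epsilon$-CCE after*
$$O\!\left(\Big(\frac{49MH^2}{\epsilon}\Big)^{D}\cdot\frac{MS^3AH^9(D+1)^3}{\epsilon^3}\,\log^2\frac N\delta\right)$$
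*episodes. It uses $N^{O(1+D)}\log^2(N/\delta)$ arithmetic operations.*

If rewards are also delayed by at most $k$ episodes, waiting for them multiplies the number of episodes by at most $k+1$.

Exponential dependence on $D$ is unavoidable. Let $D'=\sum_{m\text{ late}}(A_m-1)A_m^{d_m-1}$, and note that $D'\ge D/2$.

**Theorem 2.** *Suppose actions are observed. Fix any late agents, with their action sets and delays, and integers $1\le n\le D'/2$ and $R\ge2$. There is a family of games with these late agents and $n+1$ prompt agents, each with at most $R$ actions, that requires $R^n/4$ episodes at accuracy $\epsilon$, where*
$$S=O(n(R+d)),\qquad H=O(nd),\qquad 1/\epsilon=O(n^7R^4d^2).$$

For example, take one late agent with two actions and delay $d\ge2$, and let $R=2$. Then $N=2^{O(d)}$, but $2^{2^{d-2}-2}$ episodes are required.

When there are few agents, the usual model-based approach does better than QBL.

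**Proposition 1.** *In either observation model, $\tilde O\big(S^4H^8\epsilon^{-3}\prod_mA_m\big)$ episodes suffice to find an $\epsilon$-CCE with probability $2/3$.*

**Corollary 1.** *Suppose actions are observed. Fix the late agents and the number $M_0$ of prompt agents. Let $\alpha$ be the infimum of the exponents for which $O(N^\alpha)$ episodes suffice. Then*
$$\tfrac14\min\{M_0-1,\lfloor D/4\rfloor\}\le\alpha\le\min\{M_0,3D\}+16 .$$

The upper bound combines Theorem 1 and Proposition 1. For the lower bound, let $R\to\infty$ in Theorem 2, so that $N=O(R^4)$. Its proof allows extra agents that affect nothing.

### 4.1 Proof Sketch of Theorem 1

**STEP 1: Bound the planning error.** A deviator may hold a queue that the public belief considers impossible. We therefore bound its gain for *every* own queue, and average only over the queues of the others. Backward induction gives the following.

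**Lemma 1.** *With probability at least $1-\delta/(3SH)$, Algorithm 2 returns an $(\epsilon/2)$-CCE of $\mathcal G_{\mathcal K}$. It draws at most $HJT$ samples.*

**STEP 2: Optimism.** Passing to the optimistic game can only help a deviator.

**Lemma 2.** *The CCE-gap of $\pi$ in the true game is at most its CCE-gap in $\mathcal G_{\mathcal K}$ plus $H\Pr^\pi[(h,s_h)\notin\mathcal K\text{ for some }h\in[H]]$.*

**STEP 3: Count the episodes.** Each test either enlarges $\mathcal K$ or certifies that the last term is at most $\epsilon/2$. Appendix B has the details.

### 4.2 Proof Sketch of Theorem 2

**STEP 1: Force the agents to remember.** The environment shows random values $z_1,\dots,z_n$ one at a time and then discards them. Prompt agent $j$ is supposed to keep playing $z_j$. A late agent may bet that this action has just changed.

The bet is settled by a random sample of the previous joint action, which is stored in the state. The delay hides that sample from the bettor, so bets against an unchanged action are fair. As a result, in every accurate CCE the prompt agents end up playing $z$ with high probability. Their joint action serves as a state with $R^n$ values.

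**STEP 2: Reduce to prediction.** A last agent is paid for guessing an unknown Boolean function $g$ of that joint action. Any accurate CCE must then predict $g(z)$.

**Lemma 3.** *Let $Z$ have $R$ elements. Consider games indexed by all $g:Z^n\to\{0,1\}$, in which one episode reveals at most one value of $g$. Suppose each policy induces a pair $(z,\hat g)$ whose law does not depend on $g$, with $z$ uniform on $Z^n$. If every $\epsilon$-CCE of game $g$ has $\Pr[\hat g\ne g(z)]\le1/16$, then the family requires $R^n/4$ episodes at accuracy $\epsilon$.*

Appendix C has the details.

## 5. Extension to Hidden Actions

With hidden actions the queues need not be conditionally independent, and the analysis of QBL breaks down. This section shows that no other algorithm can take its place.

### 5.1 The Hard Game

Number the agents $0,\dots,n+1$. Agent $0$, the *holder*, is late, and the other delays are arbitrary. Agents $1,\dots,n$ are *keepers*, and agent $n+1$ is the *guesser*. Let $Z=\{0,\frac1{R-1},\dots,1\}$ and
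$$H=n+1+d,\quad\theta=\frac{10^{-4}}{n^4R^2},\quad\kappa=\frac{\theta^2}H,\quad W=\frac{2n}{\kappa\theta},\quad\epsilon=\frac{\theta^2}{4W}.\tag{2}$$

**Actions.** The holder plays $b_h\in\{\pm1\}$, and we write $b=b_H$. Keeper $j$ plays in $Z\cup(-Z)$. Only two of its actions matter: its *pad* $p_j=\operatorname{sign}(a_{j,j})$, with $\operatorname{sign}(0)=1$, and its *stake* $y_j=a_{j,H}$. The guesser plays in $\{0,1\}$, and $\hat g$ is its last action.

**Transitions.** For $h<H$, the next state is $s_{h+1}=(z_h,w_h,c_h)\in Z\times\{\pm1\}^2$. Here $z_h$ is uniform. Given $z_h$, the two signs are independent with means
$$\mathbb E\,c_h=\kappa b_h,\qquad \mathbb E\,w_h=\begin{cases}\theta z_hp_hb_h,&h\le n,\\0,&h>n.\end{cases}$$
The initial state is arbitrary.

**Payoffs.** For an unknown $g:Z^n\to\{0,1\}$, the total payoffs are
$$u_0=W\sum_{h<H}c_hb_{h+1}-b\sum_jy_j,\qquad u_j=b\Big(y_j-\sum_{i\ne j}y_i\Big)-\frac\theta2y_j^2,\qquad u_{n+1}=\mathbb I\{\hat g=g(|y_1|,\dots,|y_n|)\}.$$
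The term $Wc_hb_{h+1}$ is paid at step $h+1$, and everything else at step $H$. For the holder and the keepers, a step payoff $u$ is given as the reward $\frac12+\frac u{4W}\in[0,1]$.

### 5.2 Lower Bound for Hidden Actions

**Theorem 3.** *Suppose actions are hidden. Let $M\ge3$ and $R\ge2$, and take any delays that are not all zero. With $n=M-2$, the games above have*
$$S=4R,\qquad A=2R-1,\qquad H=M-1+d,\qquad1/\epsilon=O(M^{21}R^{10}H),$$
*and they require $R^{M-2}/4$ episodes at accuracy $\epsilon$.*

The holder cannot see $c_h$ in time to copy it, so it does best to repeat one secret bit. The sign $w_j$ is a weak signal about that bit, encrypted by keeper $j$'s pad and of public strength $z_j$. The best stake on this signal has size $z_j$. The final stakes therefore reproduce $z=(z_1,\dots,z_n)$, although no state holds more than one coordinate.

The difficulty is that a CCE may share the secret and the pads through its seed. The payoffs are chosen so that, to first order in $\theta$, a leak costs its source exactly what it earns its recipient. These terms cancel when the agents' deviation gains are added (Appendix D).

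**Remark (constant accuracy).** Theorems 2 and 3 also hold at accuracy $1/2$, with $M+1$ more states and $L=\lceil MH/\epsilon\rceil$ more steps. Stop the game at step $h$ with conditional probability $1/(H-h+1)$, and then pick a uniform agent $m$. With probability $r_{m,h}(s_h,\boldsymbol a_h)$, enter an absorbing state that pays $m$ one unit in each added step. Otherwise enter an absorbing state that pays nothing. Remove all other rewards. This multiplies every value by $L/(MH)$, and one original episode simulates one new episode.

## 6. Conclusion

Learning without the curse of multiagents survives reward delays, but in general it does not survive state delays. With hidden actions, any delay restores the curse. With observed actions, the optimal exponent is proportional to $1+D$.

Several questions remain. QBL trains centrally, and we have not optimized its polynomial factors or the constants in the exponents. We treat only fixed, known delays. Our lower bounds also leave open common-reward games and accuracy proportional to $H$.

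## Appendix A. Related Work

**MARL without the curse.** Algorithm 2 follows the scheme of backward induction with no-regret learners used by Li et al. (2022) and Daskalakis et al. (2023). Algorithm 1 adapts R-max (Brafman and Tennenholtz, 2002) and the roll-in policies of Daskalakis et al. Foster et al. (2023) prove lower bounds for CCEs that are sparse mixtures of product policies. Our lower bounds place no restriction on the form of the CCE.

**Delays in learning.** Zhang et al. (2023) and Yang et al. (2023) study delayed feedback in Markov games, and Esposito et al. (2026) study it in repeated games. Such delays leave the equilibria unchanged. M. Chen et al. (2023) is the closest statistical result on state delays. It also reveals the trajectory after each episode, but it treats one agent.

**Information lag and partial observability.** A recursion on the distribution of unseen moves goes back to Scarf and Shapley (1957), for two-player zero-sum games. Levy (2012) studies long-run values under lags. Prescriptions and public beliefs come from the common-information approach (Nayyar et al., 2013). Liu and Zhang (2023) and Cai et al. (2024) learn equilibria of partially observable games under structural assumptions, with bounds that depend on the joint action space.

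**Ideas used in the lower bounds.** Appendix C uses the quadratic score of Brier (1950). Adding deviation gains so that cross terms cancel is the standard argument for zero-sum polymatrix games (Cai et al., 2016). That hidden actions and public signals can create private information is familiar from repeated games (Gossner and Tomala, 2007).

## Appendix B. Performance Guarantee for QBL

### B.1 Step One: Proof of Lemma 1

All values in this step refer to $\mathcal G_{\mathcal K}$. There are at most $2H$ steps and $2S$ states, so there are at most $J$ tuples $(h,s,x,m,q_m,b_m)$. Each uses $T$ simulations of at most $H$ samples, which gives the sample bound.

**Regret.** Fix $(h,s,x)$. Let $Q^t_m$ be the conditional mean of $\hat Q_m^t$ given everything before round $t$. For gains in $[0,H]$ and at most $A$ experts, Hedge with rate $H^{-1}\sqrt{8\log A/T}$ has regret at most $H\sqrt{(T/2)\log A}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

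Replacing $\hat Q^t_m$ by $Q^t_m$ changes the regret against a fixed expert by a martingale with increments bounded by $2H$. By Azuma's inequality, this change exceeds $2H\sqrt{2T\iota}$ with probability at most $e^{-\iota}$. So with probability at least $1-Je^{-\iota}=1-\delta/(3SH)$, all tuples satisfy
$$\frac1T\sum_t\Big[Q_m^t(q_m,b_m)-\sum_bp^t_m(b|q_m)\,Q_m^t(q_m,b)\Big]\le4H\sqrt{\iota/T}.\tag{3}$$

**Induction.** Let $V_{m,h}(s,x,q)$ be agent $m$'s expected remaining reward when Algorithm 3 starts at $(h,s,x)$ with actual queues $q$. Let $V^\nu_{m,h}(s,x,q)$ be the same quantity when $m$ instead chooses its appended actions by a deterministic function $\nu$ of the trajectory from step $h$ on. Define
$$e_h=\max_{m,s,x,q_m,\nu}\ \mathbb E_{q_{-m}\sim x_{-m}}\big[(V^\nu_{m,h}-V_{m,h})(s,x,q)\big],\qquad e_{H+1}=0,$$
where $x_{-m}$ is the product of the $x_i$ with $i\neq m$.

Fix $(m,s,x,q_m,\nu)$. The first action $b^*$ appended by $\nu$ does not depend on the shared index $t$. Condition on $(t,\boldsymbol a,s')$. This fixes $q_m'$, the continuation of $\nu$, and $x'=\Phi(x,p^t,\boldsymbol a)$.

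Given $t$, the pairs $(q_i,b_i)$ with $i\ne m$ are independent. Each $a_i$ is a function of its own pair, and $s'$ depends on the pairs only through $\boldsymbol a$. Hence the conditional law of $q'_{-m}$ is the product of the unrounded posteriors, which is within $M/B$ of $x'_{-m}$ in total variation. Value differences lie in $[-H,H]$, so
$$\mathbb E_{q_{-m}}V_{m,h}^\nu(s,x,q)\le\frac1T\sum_tQ^t_m(q_m,b^*)+e_{h+1}+\frac{2HM}B .$$
By the definition of Algorithm 3,
$$\mathbb E_{q_{-m}}V_{m,h}(s,x,q)=\frac1T\sum_t\sum_bp_m^t(b|q_m)\,Q_m^t(q_m,b).$$
Subtracting and using (3) gives $e_h\le e_{h+1}+2HM/B+4H\sqrt{\iota/T}$. By (1),
$$e_{1-d}\le\frac{4H^2M}B+8H^2\sqrt{\iota/T}\le\frac\epsilon2 .$$
The initial queues are null, and randomized deviations are mixtures of deterministic ones. So $e_{1-d}$ bounds the CCE-gap. ∎

### B.2 Step Two: Proof of Lemma 2

Extend any policy arbitrarily to histories that contain the new absorbing state. Couple its runs in the two games until they first leave $\mathcal K$. Before that the rewards agree, and from then on $\mathcal G_{\mathcal K}$ pays the largest possible reward.

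So the value in $\mathcal G_{\mathcal K}$ is at least the true value. It also exceeds the true value by at most $H$ times the probability of leaving $\mathcal K$. Apply the first fact to $\nu\times\pi_{-m}$ and the second to $\pi$. ∎

### B.3 Step Three: Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** There are at most $SH$ iterations. Except with probability $\delta/3$, every planning call satisfies Lemma 1. By Hoeffding's inequality, except with probability $\delta/3$, every tested frequency is within $\rho$ of the true visit probability.

On these events each roll-in policy succeeds with probability at least $\rho$. At termination each pair outside $\mathcal K$ has visit probability at most $3\rho$. Lemma 2 then bounds the gap by $\epsilon/2+3\rho SH^2=\epsilon$.

Planning draws at most $SH^2JT$ samples in total. Except with probability $\delta/3$, each takes at most $n_1=\lceil\rho^{-1}\log(3SH^2JT/\delta)\rceil$ episodes. The number of episodes is thus at most $SH^2JTn_1+SHn_0$. Both $\iota$ and the logarithm in $n_1$ are $O((D+1)\log(N/\delta))$, which gives the stated bound. Each episode, simulation and Hedge update takes $\mathrm{poly}(N,D)$ operations. ∎

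**Proof of Proposition 1.** Replace Algorithm 2 by the following planner. Sample every $(h,s,\boldsymbol a)$ of $\mathcal G_{\mathcal K}$ a total of $\tilde O(SH^4/\epsilon^2)$ times. With high probability, all empirical transitions are then within $\epsilon/(4H^2)$ in total variation, so every policy's values are estimated within $\epsilon/4$.

The empirical game has finitely many deterministic policies, so it has an exact CCE. This is an $(\epsilon/2)$-CCE of $\mathcal G_{\mathcal K}$. Lemma 2 and the exploration argument hold in both observation models. There are at most $SH$ calls, and each sample costs $\tilde O(1/\rho)$ episodes. ∎

## Appendix C. Lower Bound for Observed Actions

### C.1 Step One: Forcing the Agents to Remember

**Agents.** Let $Z=\{0,\frac1{R-1},\dots,1\}$. The prompt agents are $n$ *keepers* with action set $Z$ and a *guesser* with action set $\{0,1\}$.

Call one action of each late agent *pass*. A *word* of late agent $m$ is a sequence of $d_m$ actions that does not start with pass. There are $D'\ge2n$ pairs of a late agent and one of its words. Assign distinct pairs $(m(\ell),w(\ell))$ to the *labels* $\ell=(j,\beta)\in[n]\times\{0,1\}$. The at most $2n$ agents that receive a label are *auditors*. Any remaining agents have no effect on transitions or payoffs.

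**Timeline.** Put $h_j=2+(j-1)d$, $F=h_{n+1}$ and $H=F+d$. The game is *running* from step $1$ until a challenge, defined below, or until step $F$ ends. While it runs, the state displays a fresh uniform $z_j\in Z$ during steps $h_j,\dots,h_{j+1}-1$. For the analysis we draw all of $z$ in advance. Define
$$v_{j,h}=\begin{cases}z_j,&h_j\le h<h_{j+1},\\a_{j,h},&h\ge h_{j+1}.\end{cases}$$

**Tokens.** At each running step $h$, the environment draws a token $t_h$. For each label with $h\ge h_j$, the token equals $(j,\beta)$ with probability $(v_{j,h}-\beta)^2/(2n)$. Otherwise it is blank, as is $t_0$. If the game keeps running, $t_h$ is displayed in $s_{h+1}$.

**Challenges.** Suppose some auditor does not pass at a running step $h$. The lowest-numbered such auditor $m$ *challenges* and pays a fee $\varphi$, and the game stops running. The environment draws a fair sign $\zeta$. The *target* is $t_h$ if $\zeta=1$ and $t_{h-1}$ if $\zeta=-1$.

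The challenge *hits* if the target is a label $\ell=(j,\beta)$ with
$$h\ge h_{j+1},\qquad m(\ell)=m,\qquad(a_{m,h},\dots,a_{m,h+d_m-1})=w(\ell).$$
On a hit, keeper $j$ pays $m$ the amount $\zeta$ at step $h+d_m$.

To implement this, the state stores $\ell$, $\zeta$ and the number of letters matched so far. It becomes absorbing after a miss, a payment, or an unchallenged step $F$. So $S\le R(2n+1)+4nd+1$.

**Guessing.** The guesser pays $1$ for each step before $F$ at which it plays $1$. At step $F$ it earns $1$ if its action $\hat g$ equals $g(y)$, where $y=(a_{1,F},\dots,a_{n,F})$.

All other payoffs are zero. A step payoff $u\in[-1,1]$ is given as the reward $(1+u)/2$. Set
$$\varphi=\frac{10^{-4}}{n^3R^2d},\qquad\epsilon=\frac{\varphi^2}{6n}.$$
Fix an $\epsilon$-CCE $\pi$. No deviation gains more than $2\epsilon$ in payoff.

**Lemma 4.** *Fix any deterministic profile. The history $\tau_{h-1}$ determines whether a challenge occurs at step $h$, who makes it, and which word is played. If the agent and word are those of a label $(j,\beta)$ with $h\ge h_{j+1}$, then keeper $j$'s expected payment given $\tau_{h-1}$ is*
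$$\frac1{4n}\,\mathbb E\big[(v_{j,h}-\beta)^2-(v_{j,h-1}-\beta)^2\,\big|\,\tau_{h-1}\big].$$
*No other payment results from the challenge.*

*Proof.* The history $\tau_{h-1}$ determines $\boldsymbol a_{h-1}$, and hence whether the game runs at step $h$. A late agent's actions at steps $h,\dots,h+d_m-1$ depend only on $\tau_{h-d_m},\dots,\tau_{h-1}$. So the challenger and its word are fixed before $t_{h-1}$ and $t_h$ are drawn.

Distinct labels have distinct pairs, so at most one label $\ell$ can be hit. The expected payment is $\frac12\big(\Pr[t_h=\ell\,|\,\tau_{h-1}]-\Pr[t_{h-1}=\ell\,|\,\tau_{h-1}]\big)$, which is the stated expression. ∎

**Lemma 5.** *Under $\pi$, a challenge has probability at most $\varphi$. No deviation of an auditor has expected payoff above $\varphi$.*

*Proof.* An auditor guarantees payoff $0$ by always passing. By Lemma 4, keeper $j$ guarantees expected payoff $0$ by playing $z_j$ from step $h_{j+1}$ on. So under $\pi$, each of these at most $3n$ agents gets at least $-2\epsilon$.

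Their expected payoffs add up to $-\varphi\Pr[\text{challenge}]$. Hence $\varphi\Pr[\text{challenge}]\le6n\epsilon=\varphi^2$. The same sum shows that each gets at most $(3n-1)2\epsilon$. A deviation therefore earns at most $6n\epsilon\le\varphi$. ∎

**Lemma 6.** *Under $\pi$, with probability at least $0.997$, there is no challenge and $y=z$.*

*Proof.* Let $E_h$ be the event that under $\pi$ no challenge occurs at steps $1,\dots,h$. It is determined by the seed and $\tau_{h-1}$. Put $\lambda_1(v)=v$ and $\lambda_0(v)=1-v$.

Fix $\ell=(j,\beta)$ and $h_{j+1}\le h\le F$. Let auditor $m(\ell)$ deviate by passing before step $h$. At step $h$ it starts the word $w(\ell)$ with probability $\lambda_\beta(z_j)$, and otherwise it passes forever. If $z_j$ was displayed, the auditor has seen it, because $h-d\ge h_j$. If not, it passes.

Couple this run with the run of $\pi$. On $E_h$ they share $\tau_h$ and the other agents' actions at step $h$, so Lemma 4 gives the expected payment. The complement of $E_h$ has probability at most $\varphi$, and there the payment is at least $-1$. The fee costs at most $\varphi$. Lemma 5 now gives
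$$\frac1{4n}\,\mathbb E\Big[\mathbb I_{E_h}\,\lambda_\beta(z_j)\big((v_{j,h}-\beta)^2-(v_{j,h-1}-\beta)^2\big)\Big]\le3\varphi .$$

Add the inequalities for $\beta=0$ and $\beta=1$, using
$$\sum_\beta\lambda_\beta(z_j)(v-\beta)^2=(v-z_j)^2+z_j(1-z_j).$$
Let $\Psi_{j,h}=\mathbb E[\mathbb I_{E_h}(v_{j,h}-z_j)^2]$. Since $E_h\subseteq E_{h-1}$, we obtain
$$\Psi_{j,h}\le\Psi_{j,h-1}+24n\varphi .$$

We have $\Psi_{j,h_{j+1}-1}=0$, and at most $nd$ steps follow up to $F$. So $\Psi_{j,F}\le24n^2d\varphi$. Distinct points of $Z$ differ by more than $1/R$, and therefore
$$\Pr[E_F,\ y\ne z]\le24n^3R^2d\varphi=0.0024 .$$
Finally, $\Pr[E_F^c]\le\varphi\le10^{-4}$. ∎

### C.2 Step Two: Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** Draw $g$ uniformly. After $K$ episodes, the unrevealed values of $g$ are fair bits independent of the output policy. So the expected prediction error is at least $\frac12(1-K/R^n)$. A learner that succeeds with probability at least $2/3$ has expected error at most $\frac13+\frac23\cdot\frac1{16}=\frac38$. Hence $K\ge R^n/4$. ∎

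**Proof of Theorem 2.** Let $\psi$ be the probability under $\pi$ that the guesser plays $1$ before step $F$. Its expected payoff is at most $\Pr[\hat g=g(y)]-\psi$.

Let it deviate by playing $0$ before step $F$, and then $g(z)$ if it has seen all of $z$. Except with probability $\psi$, the other agents' actions through step $F$ are unchanged. The deviation's payoff is never negative, so by Lemma 6 it earns at least $0.997-\psi$.

It follows that $\Pr[\hat g=g(y)]\ge0.997-2\epsilon$. Using Lemma 6 again, $\Pr[\hat g\ne g(z)]\le0.006+2\epsilon<1/16$. The function $g$ enters only one reward, at step $F$, so Lemma 3 applies. A simulator query also reveals at most one value of $g$, so the bound holds for such queries too. ∎

## Appendix D. Lower Bound for Hidden Actions

Fix an $\epsilon$-CCE $\pi$ of the game in Section 5.1. By (2), no deviation of the holder or of a keeper gains more than $4W\epsilon=\theta^2$ in payoff.

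### D.1 Step One: The Holder Repeats One Bit

Let $C$ be the event $b_1=\dots=b_H$.

**Lemma 7.** *Under $\pi$, $\Pr[C^c]\le\theta$.*

*Proof.* The holder chooses $b_{h+1}$ without seeing $s_{h+1}$. So under any joint policy,
$$\mathbb E[c_hb_{h+1}]=\kappa\,\mathbb E[b_hb_{h+1}].\tag{4}$$
Under $\pi$ it therefore earns at most $n+W\kappa(H-1-2\Pr[C^c])$. A constant action earns at least $-n+W\kappa(H-1)$. Thus $2W\kappa\Pr[C^c]\le2n+\theta^2\le4n$. The claim follows because $W\kappa=2n/\theta$. ∎

### D.2 Step Two: Linearizing the Payoffs

Define a reference law $\Pr^\circ$, with expectation $\mathbb E^\circ$, as follows. Draw the seed and any deviator's private coins. Independently, draw $s_2,\dots,s_H$ uniformly and independently. Then compute all actions from the policies.

Because actions are hidden, an agent's actions are functions of its own deterministic policy and the states. **Under $\Pr^\circ$, a deviation therefore leaves every other agent's actions unchanged as random variables.**

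Write $\sigma_j=z_jw_jp_j$ and $\xi=b+\theta\sum_j\sigma_j$. For any profile, the true law has density
$$\Lambda=\prod_{h<H}(1+\kappa c_hb_h)\prod_{j\le n}(1+\theta\sigma_jb_j)$$
with respect to $\Pr^\circ$.

The factors have the form $1+x_k$ with $\sum_k|x_k|\le n\theta+\theta^2\le2n\theta\le\frac12$. Using $e^x-1-x\le x^2$ on $[0,1]$, we get
$$\tfrac12\le\Lambda\le2,\qquad|\Lambda-1|\le4n\theta,\qquad\Big|\Lambda-1-\theta\sum_j\sigma_jb_j\Big|\le5n^2\theta^2.\tag{5}$$

**Lemma 8.** *Consider $\pi$, any deviation of a keeper, or a deviation of the holder to a random constant action. In each case, with all variables evaluated in that profile,*
$$\Big|\mathbb E\Big[b\sum_jy_j\Big]-\mathbb E^\circ\Big[\xi\sum_jy_j\Big]\Big|\le11n^3\theta^2,\qquad\Big|\mathbb E[u_j]-\mathbb E^\circ\Big[\xi\Big(y_j-\sum_{i\ne j}y_i\Big)-\frac\theta2y_j^2\Big]\Big|\le11n^3\theta^2 .$$

*Proof.* Under $\pi$, Lemma 7 and $\Lambda\ge\frac12$ give $\Pr^\circ[C^c]\le2\theta$. A keeper's deviation does not change this probability, and the holder's deviation makes it zero.

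On $C$ we have $b_jb=1$ for all $j$. So (5) gives
$$\mathbb E^\circ|\Lambda b-\xi|\le5n^2\theta^2+2n\theta\cdot2\theta\le9n^2\theta^2 .$$
In both claims, $b$ multiplies a quantity of size at most $n$, which contributes an error of at most $9n^3\theta^2$. By (5), the quadratic term contributes at most $\frac\theta2\cdot4n\theta$. ∎

### D.3 Step Three: The Stakes Reveal $z$

**Lemma 9.** *Under $\pi$, $\Pr[(|y_1|,\dots,|y_n|)\ne z]\le1/50$.*

*Proof.* Unprimed variables refer to $\pi$. We use one deviation for the holder and one for each keeper.

*The holder* draws a private fair sign $b'$ and always plays it. By (4), this maximizes the expectation of the first term of $u_0$. Under $\Pr^\circ$, the sign $b'$ is independent of all $y_j$ and $\sigma_j$. By Lemma 8, the gain is at least $\Delta_0-22n^3\theta^2$, where
$$\Delta_0=\sum_j\mathbb E^\circ[by_j].$$

*Keeper $j$* draws a private fair pad $p'_j$ and stakes $y'_j=\sigma'_j=z_jw_jp'_j$. It sees $z_j$ and $w_j$ in time because $H-d=n+1$. Put $\xi_{-j}=b+\theta\sum_{i\ne j}\sigma_i$ and $Y_{-j}=\sum_{i\ne j}y_i$.

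Under $\Pr^\circ$, the variable $\sigma_j'$ has mean zero given all unprimed variables, and $\sigma_j'^2=z_j^2=\sigma_j^2$. So the linearized payoff after the deviation is
$$\mathbb E^\circ\Big[(\xi_{-j}+\theta\sigma_j')(\sigma_j'-Y_{-j})-\frac\theta2\sigma_j'^2\Big]=\mathbb E^\circ\Big[\frac\theta2\sigma_j^2-\xi_{-j}Y_{-j}\Big].$$
Before the deviation it is $\mathbb E^\circ\big[(\xi_{-j}+\theta\sigma_j)(y_j-Y_{-j})-\frac\theta2y_j^2\big]$. By Lemma 8, the gain is at least $\Delta_j-22n^3\theta^2$, where $\Delta_j$ is the difference of these two expressions:
$$\Delta_j=\mathbb E^\circ\Big[\frac\theta2(y_j-\sigma_j)^2-by_j+\theta\sum_{i\ne j}(\sigma_jy_i-\sigma_iy_j)\Big].$$

*Add the $n+1$ gains.* The terms $by_j$ cancel against $\Delta_0$, and the cross terms cancel in pairs. Each true gain is at most $\theta^2$, so
$$\frac\theta2\sum_j\mathbb E^\circ(y_j-\sigma_j)^2=\sum_{j=0}^n\Delta_j\le(n+1)(\theta^2+22n^3\theta^2)\le46n^4\theta^2 .$$

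If $|y_j|\ne z_j=|\sigma_j|$, then $(y_j-\sigma_j)^2\ge R^{-2}$. Since $\Lambda\le2$, the event in the lemma has probability at most $184n^4R^2\theta<1/50$. ∎

### D.4 Step Four: Proof of Theorem 3

The guesser's actions affect neither the states nor the other agents. It sees $z$ by step $H$, so by Lemma 9 it can earn at least $49/50$ by playing $g(z)$.

Under $\pi$ it is therefore correct with probability at least $49/50-\epsilon$. Applying Lemma 9 once more gives
$$\Pr[\hat g\ne g(z)]\le\frac2{50}+\epsilon\le\frac1{16}.$$

The vector $z$ is uniform under every policy, and the transitions do not involve $g$. An episode or a simulator query reveals at most one value of $g$. Lemma 3 gives the lower bound $R^n/4$. By (2), $1/\epsilon=8nH\theta^{-5}=O(n^{21}R^{10}H)$. ∎
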